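# A Mean-Variance Bound For Piecewise Quadratic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the **tight upper bound on $E[f(X)]$ in closed form** when the mean and variance of $X$ are given and $f$ is any upper semicontinuous function made of finitely many linear or quadratic pieces on a closed set. Convexity is not needed. The interior of the set of feasible moments splits into at most $3N-5$ regions, where $N$ counts the intervals and breakpoints of $f$, and one of three elementary formulas holds on each. For a convex $n$-piece linear function on the real line we obtain a single explicit formula, which generically has exactly $3n-5$ regions. The case $n=3$ is the bound of Natarajan and Zhou. With two cubic pieces, the bound need not be expressible by radicals. We apply the results to portfolios of options.

## 1 Introduction

How large can $E[f(X)]$ be if only the mean $\mu$ and the variance $\sigma^2$ of $X$ are known? For two linear pieces, the answer is
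$$E[\max(0,X)]\le \tfrac12\left(\mu+\sqrt{\mu^2+\sigma^2}\right), \tag{1}$$
which underlies the inventory rule of Scarf [14] and the option bound of Lo [9]. Natarajan and Zhou [11] solved the three-piece case $\max(0,X,mX-z)$. Their bound has one region with a three point extremal distribution and three regions with two point distributions.

Several methods handle more pieces. The closest work is by Hürlimann [5, 6], who classified the candidate extremal distributions for piecewise linear payoffs on an interval and gave a finite search among them. Bertsimas and Popescu [3] use semidefinite programming. Natarajan, Sim and Uichanco [10] give a second order cone program for convex piecewise linear losses. Popescu [12] reduces a class of functions with two point extremal distributions to a one-dimensional search. Recently, Li, Peng, Shao and Teo [8] gave a split and projection algorithm for convex piecewise linear losses, which also allows distorted probabilities. These methods treat one pair $(\mu,\sigma)$ at a time. To our knowledge, none describes the regions for an arbitrary number of pieces or shows that their number is linear.

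We give such a description for all upper semicontinuous piecewise quadratic functions on closed sets, at moments interior to the feasible set (Theorem 1). Concave kinks, jumps and gaps in the support are allowed. For convex piecewise linear functions on the line, the result becomes one explicit formula, which shows that our count of regions is sharp (Theorem 2). We also reduce a problem with $n$ pieces to $n-2$ fixed problems with three pieces, in $O(n\log n)$ operations (Proposition 1). Finally, we show that the closed form does not extend to cubic pieces (Proposition 2).

The geometric tool is that the contact sets of different quadratic majorants cannot cross. This fact is familiar from convex hull proofs of earthquake theorems in hyperbolic geometry (cf. Diaf [4]). Our deletion procedure is modeled on Skyum's algorithm for convex polygons [15], and our use of Galois groups follows Bajaj [2].

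## 2 A Bound For Any Number Of Pieces

The primal problem is
$$Z=\sup\left\{E[f(X)] : X\in S,\ E[X]=\mu,\ \operatorname{Var}[X]=\sigma^2\right\}. \tag{2}$$
A *quadratic* means a polynomial $q(x)=\alpha x^2+\beta x+\gamma$ of degree at most two. We write
$$\bar q=E[q(X)]=q(\mu)+\alpha\sigma^2,\qquad \Delta(q)=\beta^2-4\alpha\gamma,\qquad q(\infty)=\alpha .$$
A *majorant* is a quadratic $g$ with $g\ge f$ on $S$. The dual problem (cf. Isii [7]) is to minimize $\bar g$ over all majorants.

**Assumption 1** *The set $S\subseteq\mathbb R$ is closed and is a finite disjoint union of cells $I_i$, each a point or an open interval other than $\mathbb R$. The function $f:S\to\mathbb R$ is upper semicontinuous and equals a quadratic $q_i$ on $I_i$.*

If $S$ is unbounded, we add $\infty$ as one more point cell, and let $f(\infty)$ be the largest $q_i(\infty)$ over the unbounded cells. Let $\hat S$ be the union of all cells. A distribution on $\hat S$ may put a weight $w\ge0$ at $\infty$. This adds $w$ to the second moment and $wf(\infty)$ to the objective, and represents the limit of a mass $w/x^2$ at a distant point $x$.

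Every majorant satisfies $g\ge f$ on $\hat S$. Its *contact set* is
$$C(g)=\{x\in\hat S: g(x)=f(x)\}.$$

Let $D$ be the set of $(\mu,\sigma)$, $\sigma>0$, for which $(\mu,\mu^2+\sigma^2)$ is interior to the convex hull of $\{(x,x^2):x\in S\}$. For $S=\mathbb R$ this is the whole half-plane. Any other feasible pair admits only one distribution, on at most two points, so we restrict attention to $D$.

The *semicircle with feet $x,y$* is the curve $\sigma^2=(y-\mu)(\mu-x)$. For $y=\infty$ it is the half-line $\mu=x$. We call $x,y$ *conjugate* for $q$ if $2\alpha xy+\beta(x+y)+2\gamma=0$, read as $2\alpha x+\beta=0$ when $y=\infty$. If $\Delta(q)\ne0$, each point has a unique conjugate, which depends continuously on it.

**Theorem 1** *Suppose that Assumption 1 holds and $D$ is non-empty. Let $N$ be the number of cells that meet the contact set of some majorant. Then $D$ is the union of at most $3N-5$ relatively closed regions with disjoint interiors. The regions depend only on $f$, are bounded by semicircles and the $\mu$-axis, and are of the following kinds.*

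***Region 1: Three point distributions***

*There is one region for each majorant $g$ with at least three contact points, and there are at most $N-2$ of these. The region consists of the pairs in $D$ realized by a distribution on $C(g)$, and on it*
$$Z=\bar g. \tag{3}$$
*Either $g$ is one of the $q_i$, or it solves three equations, for three different cells, of the form*
$$g(c)=f(c)\ \text{ for a point cell } c,\qquad \Delta(g-q_i)=0\ \text{ for an interval } I_i. \tag{4}$$
*This system reduces to a non-trivial equation of degree at most two in one unknown.*

***Region 2: Two point distributions***

*There are at most $2N-3$ such regions. Each belongs to a pair of cells and is the strip between two non-crossing semicircles, either of which may shrink to a point.*

**(2a)** *If the cells are intervals $I_i,I_j$, and $d=q_i-q_j$, then*
$$Z=\tfrac12\left[\bar q_i+\bar q_j+\sqrt{\bar d^{\,2}+\sigma^2\Delta(d)}\right]. \tag{5}$$

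**(2b)** *If the cells are a point $c$ and an interval $I_j$, then*
$$Z=\bar q_j+\big(f(c)-q_j(c)\big)\frac{\sigma^2}{\sigma^2+(\mu-c)^2}, \tag{6}$$
*where the fraction is replaced by $\sigma^2$ if $c=\infty$.*

*Each foot of a bounding semicircle is a point cell, the double root of some $g-q_i$ with $g$ from Region 1, or the conjugate of a point cell for some $d$ from (2a).*

**Proof:**

We move the problem to a disc, where the regions become convex. We then count them and solve each kind.

**Passing to a disc**

Identify $x\in\mathbb R$ with the point $(2x,x^2-1)/(1+x^2)$ of the unit circle, and $\infty$ with $(0,1)$. Identify $(\mu,\sigma)$ with the point
$$m=\frac{(2\mu,\ \mu^2+\sigma^2-1)}{1+\mu^2+\sigma^2}$$
of the open unit disc. The cells become points and open arcs, and $\hat S$ is compact.

For a quadratic $q$, the function $q(x)/(1+x^2)$ is the restriction to the circle of an affine function $q^*$. It satisfies $q^*(\infty)=q(\infty)$ and $q^*(m)=\bar q/(1+\mu^2+\sigma^2)$. In particular, semicircles become chords.

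Reweighting by $(1+x^2)/(1+\mu^2+\sigma^2)$ turns a distribution with the given moments into a probability measure with barycenter $m$, and conversely. Hence $D$ is the interior of the convex hull of $\hat S$. The pairs realized on $C(g)$ are those in its convex hull $H(g)$, and three support points suffice by Carathéodory's theorem.

We claim that
$$\text{each } m\in D \text{ lies in some } H(g), \text{ and } Z=\bar g \text{ whenever } m\in H(g). \tag{7}$$
The value $Z$ is a finite concave function of $(\mu,\mu^2+\sigma^2)$. It is therefore continuous on $D$ and has a supporting affine function at each point of $D$. This gives a quadratic $g$ with $\bar g=Z$ at $m$, and point masses show that $g$ is a majorant.

Reweight a maximizing sequence and take a weak limit on $\hat S$. The function $(g-f)/(1+x^2)$ extends to a nonnegative lower semicontinuous function on $\hat S$ with zero set $C(g)$. Its integrals along the sequence tend to zero. The limit is thus carried by $C(g)$, so $m\in H(g)$.

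If also $m\in H(h)$ for a majorant $h$, then $h^*\le g^*$ on $C(h)$, and hence at $m$. So $\bar h\le Z$, and weak duality gives equality. This proves (7).

**Counting the regions**

Let $g\ne h$ be majorants. We need three facts.

(a) No chord between points of $C(g)$ crosses a chord between points of $C(h)$.

(b) At most two cells meet both $C(g)$ and $C(h)$.

(c) If $C(g)$ has two points in one cell $I_i$, then $g=q_i$ and $C(g)$ meets at least three cells.

The nonzero affine function $(g-h)^*$ is at most $0$ on $H(g)$ and at least $0$ on $H(h)$. If two such chords crossed, it would vanish at the crossing, hence on both chords, hence everywhere. This proves (a). It also has a zero in each cell meeting both contact sets, since cells are connected. Three points of a circle are not collinear, so (b) follows.

In (c), $g-q_i$ is nonnegative on an open interval and has two zeros there. Both are double, so $g=q_i$. By upper semicontinuity, the two ends of $I_i$ are also contact points, and they are distinct point cells.

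Choose one point in each of the $N$ cells. For each majorant with at least three contact points, draw a triangle on three cells that it touches. For each majorant with exactly two, draw the edge joining their cells, which are distinct by (c). By (a), no two edges cross. By (b), different majorants give different triangles.

A crossing-free graph on $N$ points of a circle extends to a triangulation of the $N$-gon. It therefore has at most $N-2$ triangles and $2N-3$ edges. We assign one region to each triangle, and at most one to each pair of cells drawn as an edge.

**Region 1: Three point distributions**

Formula (3) is (7). The set $C(g)$ is a finite union of points and closed arcs, so $H(g)$ is bounded by chords and arcs.

Suppose that $g$ is none of the $q_i$, and choose three contact points. If $x_i$ is one of them and lies in an interval $I_i$, then $g(s)-q_i(s)=\alpha_i(s-x_i)^2$ with $\alpha_i>0$. Hence (4) holds.

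The derivative of $\Delta(g-q_i)$ with respect to $g$, in the direction of a quadratic $h$, is $-4\alpha_i h(x_i)$. The derivative of $g(c)$ is $h(c)$. Evaluations at three distinct points of $\mathbb R\cup\{\infty\}$ are linearly independent, so the system has a nonsingular Jacobian at $g$.

All the expressions $\Delta(g-q_i)$ have the same part of degree two in the coefficients of $g$. Subtracting one from the others leaves at most one nonlinear equation. Two linear equations then define a line, on which the third is non-trivial and has degree at most two.

**Region 2: Two point distributions**

Fix two cells $I_i,I_j$. Consider the chords $H(g)$ for which $C(g)$ consists of exactly one point of each cell. They do not cross, so they are linearly ordered.

Let $m$ lie in the open disc strictly between two of these chords. Then $m\in D$, so $m\in H(h)$ for some majorant $h$. If $C(h)$ had a point beyond either chord, it would have points strictly on both sides of that chord, contrary to (a). Thus $C(h)\subseteq I_i\cup I_j$. By (c), $H(h)$ belongs to the same family.

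The family therefore fills a strip, unless it has at most one chord. Discard the latter families, which include all pairs of point cells, and take closures of the rest. Only finitely many chords were discarded, so the regions still cover $D$. Their interiors are disjoint by the separation used in (a). By continuity, it suffices to prove (5) and (6) on the chords of each family.

In case (2a), let the contact points $x\in I_i$ and $y\in I_j$ have probabilities $p$ and $1-p$. Then
$$g(s)=q_i(s)+\alpha(s-x)^2=q_j(s)+\beta(s-y)^2,\qquad \alpha,\beta>0 .$$
So $d(s)=\beta(s-y)^2-\alpha(s-x)^2$. It follows that $\Delta(d)=4\alpha\beta(x-y)^2>0$ and that $x,y$ are conjugate for $d$. Put
$$A=Z-\bar q_i=\alpha(1-p)(x-y)^2,\qquad B=Z-\bar q_j=\beta p(x-y)^2 .$$
Since $\sigma^2=p(1-p)(x-y)^2$, we have $\sigma^2\Delta(d)=4AB$. Also $\bar d=B-A$. The square root in (5) is therefore $A+B$, which proves (5).

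The support points are explicit as well. Comparing coefficients in
$$B\left[\sigma^2+(s-\mu)^2\right]-\sigma^2d(s)=(Bp+\alpha\sigma^2)(s-x)^2$$
gives
$$x=\mu+\frac{\sigma^2d'(\mu)}{2\left(B-\sigma^2d(\infty)\right)},\qquad y=\mu-\frac{\sigma^2}{x-\mu}.$$

In case (2b), the moments force the mass $\sigma^2/(\sigma^2+(\mu-c)^2)$ at $c$, with the rest at $\mu+\sigma^2/(\mu-c)$. For $c=\infty$, they force the weight $\sigma^2$ at $\infty$ and unit mass at $\mu$. As $f=q_j$ at the other support point, (6) follows.

**The boundaries**

The feet of a chord bounding Region 1 are ends of components of $C(g)$. They are therefore point cells or double roots of some $g-q_i$. The feet of a chord on the boundary of $D$ are the ends of a gap of $\hat S$, so they are point cells.

Any other bounding chord is shared by two regions, because the regions cover $D$ and have disjoint interiors. It remains to treat a chord $xy$ shared by two strips. Their pairs of cells differ, say at the foot $x$. Then $x$ lies in the closures of two different cells, so it is a point cell and one of those cells is an interval. If $y$ is not a point cell, one of the strips is thus of kind (2a). By continuity, $y$ is the conjugate of $x$ for its $d$. ■

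Every such bound is thus assembled from three formulas. Formula (3) is affine in the first two moments, (5) extends (1), and (6) extends Cantelli's inequality. No formula needs more than one square root. In particular, if the data of $f$ and the numbers $\mu,\sigma^2$ are rational, then $Z$ is rational or a quadratic irrational.

## 3 Explicit Forms And Their Limits

We first specialize to $S=\mathbb R$ and
$$f(x)=\max_{1\le i\le n}\ell_i(x),\qquad \ell_i(x)=a_ix+b_i,\qquad a_1<\dots<a_n . \tag{8}$$
We assume that $n\ge2$ and that each line is the unique maximum somewhere. For $i<j$, define
$$z_{ij}=\frac{b_i-b_j}{a_j-a_i},\qquad \rho_{ij}=\sqrt{(\mu-z_{ij})^2+\sigma^2},\qquad B_{ij}=\frac{\ell_i(\mu)+\ell_j(\mu)+(a_j-a_i)\rho_{ij}}2 .$$
For a triple $t=(i,j,k)$ with $i<j<k$, and a pair $u<v$ within it, define
$$c_t=\frac{a_k-a_i}{4(z_{jk}-z_{ij})}>0,\qquad r_{t,uv}=\frac{a_v-a_u}{4c_t}.$$

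Now start from the pair $(1,n)$. Whenever a pair $(i,k)$ with $k>i+1$ appears, *split* it at an index $j$, $i<j<k$, that minimizes $c_{(i,j,k)}$. Record this triple, which *creates* the pairs $(i,j)$ and $(j,k)$. The process gives a set $T$ of $n-2$ triples, and $2n-3$ pairs.

For each such pair $e$, let $r_e^-=r_{t,e}$ for the triple $t$ that splits $e$, or $0$ if there is none. Let $r_e^+=r_{t,e}$ for the triple $t$ that creates $e$, or $\infty$ if $e=(1,n)$.

**Theorem 2** *For the function (8), every $\mu$ and every $\sigma>0$,*
$$Z=B_{1n}+\sum_{t=(i,j,k)\in T}c_t\left[(r_{t,ik}-\rho_{ik})_+^2-(r_{t,ij}-\rho_{ij})_+^2-(r_{t,jk}-\rho_{jk})_+^2\right], \tag{9}$$
*where $u_+=\max(u,0)$. The regions are as follows.*

***Region 1:*** *If $t=(i,j,k)\in T$ and $\rho_{ik}\le r_{t,ik}$, $\rho_{ij}\ge r_{t,ij}$, $\rho_{jk}\ge r_{t,jk}$, then $Z=B_{ik}+c_t(r_{t,ik}-\rho_{ik})^2$. This is attained on the points*
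$$x_i=z_{ij}+z_{ik}-z_{jk},\qquad x_j=z_{ij}+z_{jk}-z_{ik},\qquad x_k=z_{ik}+z_{jk}-z_{ij}.$$

***Region 2:*** *If $e$ is one of the $2n-3$ pairs and $r_e^-\le\rho_e\le r_e^+$, then $Z=B_e$. This is attained on the points $z_e\pm\rho_e$.*

*If no four of the lines are tangent to one quadratic, then all $3n-5$ regions have non-empty interior and different formulas, and $T$ can be found in $O(n)$ operations.*

**Proof:**

For a pair $e=(i,j)$ and $c>0$, put $r=(a_j-a_i)/(4c)$ and
$$g_e^c(x)=\tfrac12\left[\ell_i(x)+\ell_j(x)\right]+c\left[(x-z_e)^2+r^2\right].$$
Then $g_e^c-\ell_i=c(x-z_e+r)^2$ and $g_e^c-\ell_j=c(x-z_e-r)^2$. Also
$$\overline{g_e^c}=B_e+c(r-\rho_e)^2. \tag{10}$$

The function $h(a)=\min_x\left(g_e^c(x)-ax\right)$ is a quadratic with leading coefficient $-1/(4c)$, and it passes through $(a_i,b_i)$ and $(a_j,b_j)$. For a third index $l$, write $c_{el}$ for the constant of the triple formed by $e$ and $l$. By divided differences, the quadratic through these two points and $(a_l,b_l)$ has leading coefficient $-1/(4c_{el})$. Therefore
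$$\min_x\left(g_e^c-\ell_l\right)=h(a_l)-b_l=(a_l-a_i)(a_l-a_j)\left(\frac1{4c_{el}}-\frac1{4c}\right). \tag{11}$$
So $g_e^c$ is a majorant exactly when $c\le c_{el}$ for all $l$ between $i$ and $j$, and $c\ge c_{el}$ for all other $l\notin e$.

At $c=c_t$, the three pairs of a triple $t$ give the same $h$, and hence the same quadratic $g_t$. Its points of tangency satisfy $x_u+x_v=2z_{uv}$ and $x_v-x_u=2r_{t,uv}$. These are the points listed in Region 1.

We show by induction along the splitting that $r_e^-\le r_e^+$, and that $g_e^c$ is a majorant whenever $r\in[r_e^-,r_e^+]$. For $e=(1,n)$, this follows from (11) and the splitting rule. If $e$ is created by $t$, then $g_e^{c_t}=g_t$ is a majorant by induction. By (11), $g_e^c$ remains a majorant as $c$ increases from $c_t$ to the least $c_{el}$ with $l$ between $i$ and $j$. This is the required range.

In Region 2, take $r=\rho_e$. Then $(\mu,\sigma)$ lies on the semicircle with feet $z_e\pm\rho_e$, so (7) and (10) give $Z=B_e$. Region 1 consists of the pairs realized on $x_i,x_j,x_k$, so there $Z=\bar g_t$. By (10), this is the stated value.

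To prove (9), let $U_t$ be the open half-disc $\rho_{ik}<r_{t,ik}$. It contains the two disjoint half-discs $\rho_e<r_{t,e}$ of the pairs $e$ created by $t$. Each of these contains $U_{t'}$ for the triple $t'$ that splits $e$, if there is one. The triples with $(\mu,\sigma)\in U_t$ therefore form a chain starting at the first triple. All other summands in (9) vanish.

If the chain is empty, the point lies in the region of $(1,n)$, and (9) holds. Otherwise, consider a triple $t$ in the chain. By (10), its summand is $B_e-B_{ik}$ if the point lies in the smaller half-disc of $e$. It is $\bar g_t-B_{ik}$ if the point lies in neither smaller half-disc. The sum telescopes to $B_e$ or $\bar g_t$, and the point lies in the corresponding region. This proves (9), and shows that the regions cover the half-plane.

Finally, suppose that no four lines are tangent to one quadratic. Then the $g_t$ are distinct, so $r_e^-<r_e^+$ for every $e$. The $B_{ij}$ differ from one another and from the polynomials $\bar g_t$, since they tend to $\max(\ell_i(\mu),\ell_j(\mu))$ as $\sigma\to0$.

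By (11), the triples in $T$ are the $n-2$ upper facets of the convex hull of the points $(a_i,a_i^2,b_i)$. Aggarwal, Guibas, Saxe and Shor [1] compute the hull of $n$ points in space in $O(n)$ operations when their projections to a plane are the vertices of a convex polygon, given in order. This applies here. ■

For $n=3$, Theorem 2 gives the four cases in [11]. A majorant of (8) cannot touch a kink or $\infty$, so $N=n$. **The count $3N-5$ in Theorem 1 is therefore sharp for every $N\ge2$.**

A similar set of triples exists without convexity. Under Assumption 1, let $J_1,\dots,J_n$ be the closures in $\mathbb R$ of the cells other than $\infty$, from left to right, with $n\ge3$. We call $(J_i,q_i)$ a *piece*. For a triple $t$, let $Z_t$ be the value of (2) for the function $\max\{q_i(x):i\in t,\ x\in J_i\}$ on $\bigcup_{i\in t}J_i$. Set $Z_t=-\infty$ if this problem is infeasible.

**Proposition 1** *With $O(n\log n)$ arithmetic operations and comparisons, one can find a set $T$ of $n-2$ triples such that $Z=\max_{t\in T}Z_t$ for all $(\mu,\sigma)\in D$.*

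**Proof:**

Suppose first that $S$ is bounded. A quadratic *dominates* piece $i$ if it is at least $q_i$ on $J_i$. For $i<j<k$, call $j$ *hidden* by $i,k$ at level $\lambda$ if every quadratic with leading coefficient $\lambda$ that dominates $i$ and $k$ also dominates $j$.

The set of levels at which this fails is open, by compactness. It is also closed upwards, since we may add a positive multiple of $(s-x)^2$, where $x$ is a point at which domination of $j$ fails. So $j$ is hidden exactly for $\lambda\le\tau(i,j,k)$, for some threshold $\tau(i,j,k)\in[-\infty,\infty]$.

Start with the list $1,\dots,n$. Among the interior entries $j$, with current neighbors $i$ and $k$, choose one with the largest threshold. Record $(i,j,k)$ and delete $j$. Repeat until only $1,n$ remain.

With a heap, this takes $O(n\log n)$ comparisons of thresholds. Each comparison is a first order statement of bounded size about the data. By quantifier elimination [16], it is a fixed Boolean combination of polynomial inequalities, and so costs $O(1)$ operations.

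Fix $(\mu,\sigma)\in D$, take $g$ from (7), and put $\lambda=g(\infty)$. Let $C_i=\{x\in J_i:g(x)=q_i(x)\}$. For a list $L$, let $P(L)$ be the convex hull, in the disc, of $\bigcup_{i\in L}C_i$. Initially $m\in P(L)$. It suffices to find $t\in T$ with $m\in P(t)$, since then $Z=\bar g\le Z_t\le Z$.

Consider a deletion with $\tau(i,j,k)\ge\lambda$. We claim that
$$P(L)=P(L\setminus\{j\})\cup P(\{i,j,k\}). \tag{12}$$
This is clear if $C_j\subseteq C_i\cup C_k$. Otherwise take $x\in C_j\setminus(C_i\cup C_k)$.

If $C_k$ were empty, then for small $\varepsilon>0$ the quadratic $g(s)+\varepsilon(x-s)$ would dominate $i$ and $k$ strictly. Lowering it slightly would show that $j$ is not hidden. So $C_k$ is non-empty, and by symmetry so is $C_i$. The chord from $\max C_i$ to $\min C_k$ now cuts $P(L)$ into two parts, which proves (12).

Follow the procedure while the chosen threshold is at least $\lambda$. By (12), either $m\in P(t)$ for a recorded triple, or $m\in P(L)$ for a list in which no interior entry is hidden by its neighbors at level $\lambda$.

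In the second case, put $\delta_i=\min_{J_i}(g-q_i)\ge0$. Suppose that two non-consecutive entries have $\delta=0$. An entry $j$ between them with the largest $\delta_j$ then satisfies $\delta_j\ge\delta_i,\delta_k$ for its neighbors $i,k$. If $g+a$ dominates $i$ and $k$, with $a$ affine, then $a\ge-\delta_j$ at a point of $J_i$ and at a point of $J_k$. Hence $a\ge-\delta_j$ on $J_j$, so $j$ is hidden, a contradiction.

Thus all contacts in $L$ lie in two consecutive entries. Any two entries that are ever consecutive belong to a recorded triple. This completes the bounded case.

If $S$ is unbounded, truncate it at $\pm R$. Each comparison is then a Boolean combination of polynomial inequalities in $R$. Its outcome is constant for large $R$, and can be read from the leading coefficients in $O(1)$ operations. Using these outcomes gives one set $T$ that is valid for all large $R$.

Any distribution can be replaced by a finitely supported one with the same expectations of finitely many given integrable functions (Rogosinsky [13]). So the truncated values $Z^R$ tend to $Z$. A point of $D$ is also interior for all large $R$. Hence
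$$Z=\lim_R Z^R=\lim_R\max_{t\in T}Z_t^R\le\max_{t\in T}Z_t\le Z. \qquad ■$$

The restriction to quadratic pieces cannot be relaxed to cubic pieces, even if arbitrary radicals are allowed.

**Proposition 2** *Let $S=\mathbb R$, $\mu=0$, $\sigma=1$, and*
$$f(x)=\begin{cases}x^3 & x\le0,\\ x-x^2-2x^3 & x\ge0.\end{cases}$$
*Then $Z$ is not expressible by radicals over $\mathbb Q$.*

**Proof:**

As in (7), there is a majorant $g$ with $\bar g=Z$. Since $f(x)\le K-|x|^3$ for some constant $K$, a maximizing sequence has bounded third absolute moments. A weak limit therefore has mean $0$ and variance $1$, and is carried by the zeros of $g-f$.

The origin is not such a zero, because the slope of $f$ jumps upwards there. On each open half-line, $g-f$ is a nonnegative cubic, so it has at most one zero. The optimal distribution thus has support points $-u$ and $1/u$, with probabilities $1/(1+u^2)$ and $u^2/(1+u^2)$. Hence
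$$Z=\max_{u>0}\frac{-u^4+u^2-u-2}{u+u^3}. \tag{13}$$
The maximizer is a root of
$$P(u)=u^6+4u^4-2u^3-7u^2-2 .$$

Modulo $3$, we have $P=(u-1)(u^5+u^4+2u^3+2u+2)$. The quintic has no root modulo $3$. Its remainders on division by the irreducible quadratics $u^2+1$, $u^2+u+2$ and $u^2+2u+2$ are $u$, $2u+2$ and $2u$. It is therefore irreducible. None of $\pm1,\pm2$ is a root of $P$, so $P$ is irreducible over $\mathbb Q$.

By Dedekind's theorem, the Galois group of $P$ contains a $5$-cycle. It is thus doubly transitive, and hence primitive, on six roots. A solvable primitive group has prime power degree, so this group is not solvable.

Primitivity also means that no field lies strictly between $\mathbb Q$ and $\mathbb Q(u)$. If $Z$ were rational, (13) would give a quartic equation for $u$ over $\mathbb Q$. So $\mathbb Q(Z)=\mathbb Q(u)$, and the result follows. ■

## 4 An Application In Finance

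Let $X\ge0$ be the price of an asset at maturity, with known risk-neutral mean and variance. The bound in [11] prices a single strangle. Adding such bounds over a portfolio is generally not tight, since different positions have different extremal distributions. Theorem 1 treats the portfolio as a whole, including short positions.

**Proposition 3** *Let $\phi$ be the payoff of a portfolio of long and short calls and puts on $X$, with one maturity and $n$ distinct positive strikes. For $\mu,\sigma>0$, each of the tight upper and lower bounds on $E[\phi(X)]$ and on $E[\phi(X)^2]$ is given, up to sign, by the formulas (3), (5) and (6) on at most $6n+4$ regions.*

**Proof:** Apply Theorem 1 to $\pm\phi$ and $\pm\phi^2$ on $[0,\infty)$. The cells are the $n+1$ intervals, the $n$ strikes, $0$ and $\infty$. So $N\le2n+3$. ■

**Numerical Example:** Consider two long strangles, with strikes $(35,45)$ and $(30,50)$. The payoff has five pieces, with slopes $-2,-1,0,1,2$. The splitting rule gives the triple $(1,3,5)$ with $c_t=1/15$, followed by $(1,2,3)$ and $(3,4,5)$ with $c_t=1/10$. There are ten regions.

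Table 1 compares (9) with the sum of the two tight three-piece bounds, for $\sigma=4$ and without discounting. All the support points shown are positive, so the values remain tight under $X\ge0$. The largest reduction in the table is about 18%, at $\mu=45$.

| $\mu$ | Region | Extremal support | Bound (9) | Sum of bounds from [11] |
|---|---|---|---|---|
| 40 | triple $(1,3,5)$ | 25, 40, 55 | 1.0667 | 1.2000 |
| 42 | pair $(3,5)$ | 40.70, 54.30 | 1.3007 | 1.4721 |
| 45 | triple $(3,4,5)$ | 42.5, 47.5, 52.5 | 2.2250 | 2.7016 |
| 50 | triple $(3,4,5)$ | 42.5, 47.5, 52.5 | 7.2250 | 7.7703 |

Table 1: Upper bounds on the expected payoff of two strangles.
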